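# 0/1 Polytopes with Side Constraints: Polynomial and Exponential Bounds on the Length of Primal Simplex Paths

Claude

*Autonomous unpublished manuscript*

***Abstract*— The linear programming relaxation of Quality-of-Service (QoS) routing is a flow polytope cut by a delay constraint, and the published bound on its primal simplex pivots is pseudo-polynomial. We study this question for an arbitrary 0/1 polytope in $\mathbb{R}^n$ cut by $k$ side constraints with arbitrary real coefficients, counting non-degenerate pivots. For $k=1$ we give a randomized pivot rule that reaches an optimum from any vertex in $O(n^8\log^5 n)$ expected pivots, however many facets the polytope has. One constraint is the limit: for $k=2$ we construct an instance in which every improving path from a certain vertex to the optimum has $2^{\Omega(n)}$ edges. With three equations even the undirected diameter can be exponential. This cannot happen if the facet slacks at the vertices of the original polytope are integers bounded by a polynomial. If they are at most $K$, an improving path of length $(2nkK)^{O(k^2)}$ always exists, and it can be constructed when an optimal vertex is given. For every fixed $k$ this bound is strongly polynomial for paths, disjoint paths, arborescences, matchings and matroid intersection.**

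***Index Terms*— Constrained shortest path, side constraints, simplex method, 0/1 polytopes, monotone diameter, QoS routing.**

## I. Introduction

Many network problems ask for a cheapest path, tree or matching that respects a few budgets, such as bounds on delay or loss. Without the budgets, the solutions are the vertices of a 0/1 polytope. The standard relaxation cuts this polytope with one side constraint per budget. The new vertices are fractional and may lie arbitrarily close together, so a simplex pivot may make almost no progress.

Xiao, Thulasiraman and Xue [19] studied the primal simplex method on this relaxation for shortest paths with one delay bound. They proved a pseudo-polynomial bound on the number of pivots, and proposed their approach as a framework for disjoint paths and for multiple constraints. Holzhauser, Krumke and Thielen [6] obtained a pseudo-polynomial bound for minimum cost flows with one budget. With no budget, Orlin's network simplex algorithm is strongly polynomial [15]. Parametric search handles a fixed number of side constraints [14], but it does not follow edges of the feasible region.

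Uncut 0/1 polytopes are well understood. Naddef [12] bounded their diameter by their dimension, and Kleinschmidt and Onn [9] extended this to lattice polytopes. Pivot rules that find short improving paths on 0/1 polytopes are given in [3], and Sanità [17] also bounds the degenerate pivots. On the other hand, Black [2] showed that improving paths can be exponentially long on lattice polytopes with coordinates in $\{0,1,2,3\}$.

These upper bounds depend on integrality, which a side constraint destroys. The bound of Kitahara and Mizuno [8] still applies, but is then pseudo-polynomial. Kalai's bound [7] is quasi-polynomial in the number of facets, which is itself exponential for matchings. Natura's strongly polynomial bound [13] concerns circuit walks, which may leave the edges. We know of no earlier subexponential bound for a general 0/1 polytope with even one side constraint.

In this paper we show that every 0/1 polytope keeps short improving paths under one side constraint, that some lose them under two, and that those with small facet slacks keep them under any fixed number. Both upper bounds come from one algorithm. It follows the shadow rule of Gass and Saaty [5] for a random number of pivots, adds a penalty for leaving the current face, and continues. Shadow rules that penalize the distance from the starting point appear in [1], [3]. On general polytopes every single shadow path can be long [4]. Our analysis of repeated penalties uses Moser's idea of entropy compression [11].

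Section II formulates the problem and Section III describes its basic solutions. Section IV presents the algorithm and reduces its analysis to a counting problem. Sections V and VI solve that problem for one constraint and for several constraints. Section VII gives the exponential examples, and Section VIII is a summary.

## II. The Side-Constrained Problem: LP Formulation

Let $P$ be a polytope, and let $\delta_i(x)=d_ix-\Delta_i$ for $i=1,\dots,k$, where $k\ge1$. All data are arbitrary real numbers.

**RELAX:**

$$\text{Minimize } cx \quad\text{subject to } x\in P,\quad \delta_i(x)\le 0\ \ (i=1,\dots,k). \tag{1}$$

Any of the side constraints may instead be an equation. We denote the feasible region by $Q$ and assume it is nonempty. We call $P$ a *0/1 polytope* if it is the convex hull of a subset of $\{0,1\}^n$.

*Definition 1:* A *pivot* is a move from a vertex of $Q$ to an adjacent vertex of strictly smaller cost. A *monotone path* is a sequence of pivots. The *monotone diameter* of $Q$ is the least $L$ such that, for every $c$, every vertex has a monotone path of at most $L$ pivots to an optimal vertex.

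Thus we count neither changes of basis at a degenerate vertex nor the work needed to select an edge.

*Definition 2:* $P$ has *slack bound* $K$ if each facet is the zero set in $P$ of an affine function whose values at the vertices of $P$ lie in $\{0,1,\dots,K\}$. We call these functions *slacks*.

Every face of $P$ inherits the slack bound, because its facets are its intersections with facets of $P$.

The polytope of $s$-$t$ flows of a given integer value with $0\le x\le1$ has slack bound 1. It models QoS routing and link-disjoint QoS routing. More generally, a 0/1 polytope in $\mathbb{R}^n$ described by inequalities with coefficients $0,\pm1$ has slack bound $n$. This covers arborescences, matchings in general graphs and matroid intersection [18].

## III. Basic Solutions and Basic Concepts

For $x\in P$, let $F(x)$ be the smallest face of $P$ containing $x$. It plays the role of the basis graph in [19].

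*Lemma 1:* If $x$ is a vertex of $Q$, then $\dim F(x)\le k$. At most $2^k$ vertices of $Q$ have the same face $F(x)$.

*Proof:* The point $x$ lies in the relative interior of $F(x)$. Since it is a vertex of $Q$, it is the only point of the affine hull of $F(x)$ at which the side constraints tight at $x$ all hold with equality. So $\dim F(x)\le k$, and $x$ is determined by $F(x)$ and the set of tight side constraints. ■

*Definition 3:* Let $\Phi$ be an affine function. A vertex $x$ of $Q$ is *$\Phi$-supported* if it minimizes $\Phi+\theta c$ over $Q$ for some $\theta>0$.

**Shadow Pivot Rule:** Among the neighbors $x'$ of $x$ with $cx'<cx$, select one that minimizes $(\Phi(x')-\Phi(x))/(cx-cx')$. Break ties in any fixed way.

*Lemma 2:* If $x$ is $\Phi$-supported and not optimal, the shadow pivot leads to a $\Phi$-supported vertex.

*Proof:* Let $x$ minimize $\Phi+\theta c$, and let $\theta'$ be the minimum ratio. Then $\theta'\ge\theta$. No cheaper neighbor has a smaller value of $\Phi+\theta'c$ than $x$, by the choice of $\theta'$. No other neighbor does either, because $\theta'\ge\theta$. So $x$ minimizes $\Phi+\theta'c$ over $Q$, and the selected neighbor has the same value. ■

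## IV. The Shadow Rule with Random Penalties

### A. The Algorithm

Fix a set of *terminal* vertices of $Q$ that includes all optimal vertices. To every other vertex $x$ assign a *penalty* $g_x$, an affine function with $g_x\ge0$ on $P$ and $g_x(x)=0$. The penalties and the positive integers $M$ and $R$ will be chosen in Sections V and VI.

**Algorithm 1** PENALTY-SHADOW$(x,M,R)$

```
{Stop with success as soon as x is terminal}
{Initialization}
while x has a cheaper neighbor x' with g_x(x') = 0 do x ← x'
Φ ← g_x
{Rounds}
for i = 1 to R do
   Choose τ uniformly from {1, ..., 2M}
   Perform τ shadow pivots with respect to Φ, updating x
   Φ ← Φ + g_x
end for
```

After the initialization, every neighbor $x'$ has $g_x(x')>0$ or $cx'\ge cx$. So $x$ minimizes $g_x+\theta c$ for small $\theta>0$. Shadow pivots keep the current vertex $\Phi$-supported by Lemma 2. Adding $g_x$ does so too, since $x$ minimizes $g_x$.

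### B. Complexity Analysis

*Definition 4:* A non-terminal vertex $x$ is *stable* for $\Phi$ if it is $(\Phi-g_x)$-supported.

In a sum of penalties we allow repetitions, and we identify sums that agree on $P$.

*Theorem 1:* Suppose that

a) there are at most $2^{R-1}$ distinct sums of $R+1$ penalties, and

b) every sum of at most $R+1$ penalties has at most $M$ stable vertices.

Then Algorithm 1 succeeds with probability at least $1/2$. It makes at most $2MR$ pivots after the initialization.

*Proof:* The pivot count is immediate. Fix the outcome of the initialization, and consider a sequence of choices $(\tau_1,\dots,\tau_R)$ for which the algorithm fails. Let $x_i$ and $\Phi_i$ be the vertex and the function at the end of round $i$. Then $\Phi_{i-1}=\Phi_i-g_{x_i}$, and $x_i$ is $\Phi_{i-1}$-supported. Hence $x_i$ is stable for $\Phi_i$.

We reconstruct the run backwards. By a), there are at most $2^{R-1}$ possibilities for $\Phi_R$. Given $\Phi_i$, there are at most $M$ possibilities for $x_i$ by b), and $x_i$ then determines $\Phi_{i-1}$. So at most $2^{R-1}M^R$ sequences $(x_1,\dots,x_R)$ arise from failing runs.

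Each such sequence determines $(\tau_1,\dots,\tau_R)$, because the path within a round is deterministic and never repeats a vertex. There are $(2M)^R$ equally likely sequences of choices, so at most half of them fail. ■

### C. Reduced Costs of Stable Vertices

*Lemma 3:* If $x$ is stable for $\Phi$, there are numbers $\theta>0$, $\lambda_1,\dots,\lambda_k$ and $\kappa$ such that

$$r_x=\Phi+\theta c+\sum_{i}\lambda_i\delta_i+\kappa \tag{2}$$

satisfies

$$r_x\ge g_x\ge 0\ \text{ on } P,\qquad r_x=0\ \text{ on } F(x), \tag{3}$$

$$r_x(y)\le\Phi(y)-\Phi(x)+\theta(cy-cx)\quad\text{for } y\in Q. \tag{4}$$

*Proof:* The vertex $x$ minimizes $\Phi-g_x+\theta c$ over $Q$ for some $\theta>0$. By LP duality there are multipliers such that $x$ minimizes $\Phi-g_x+\theta c+\sum\lambda_i\delta_i$ over $P$, with $\lambda_i\delta_i(x)=0$ and $\lambda_i\delta_i\le0$ on $Q$. Choose $\kappa$ so that $r_x(x)=0$. This gives (4) and $r_x\ge g_x$ on $P$. An affine function that is nonnegative on $P$ and vanishes at $x$ vanishes on $F(x)$. ■

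## V. One Side Constraint on an Arbitrary 0/1 Polytope

In this section $P\subseteq\mathbb{R}^n$ is any 0/1 polytope, $n\ge2$, $k=1$, and $\delta(x)=dx-\Delta$. The terminal vertices are the optimal ones.

### A. Penalties and Structure of the Vertices

Let $C(x)$ be the smallest face of the cube $[0,1]^n$ containing $x$. We use the penalty

$$g_x(y)=\sum_{i:\,x_i=0}y_i+\sum_{i:\,x_i=1}(1-y_i). \tag{5}$$

It takes values in $\{0,\dots,n\}$ at 0/1 points, and its zero set in the cube is $C(x)$.

By Lemma 1, a vertex of $Q$ is either a 0/1 point or an interior point of an edge $uv$ of $P$ with $\delta(u)<0<\delta(v)$. In the second case we call it *fractional*.

*Fact 1:* Distinct vertices $x$ of $Q$ have distinct faces $C(x)$.

*Proof:* If $x$ is a 0/1 point then $C(x)=\{x\}$. If $x$ is fractional, the center of $C(x)$ is $(u+v)/2$. This point determines the edge $uv$, which meets $\delta=0$ only at $x$. ■

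The next fact is due to Goemans (see [16]). We include a proof for completeness.

*Fact 2:* The nonzero numbers $|\delta(v)|$, $v\in\{0,1\}^n$, meet at most $S=O(n\log n)$ of the intervals $[2^i,2^{i+1})$, $i\in\mathbb{Z}$. Here $S$ depends only on $n$.

*Proof:* Select one number from every second interval that is met, obtaining $t_1>\dots>t_J$ with $t_{j+1}<t_j/2$. Their $2^J$ subset sums are distinct. Each is the inner product of $(d,\Delta)$ with an integer vector in $[-J,J]^{n+1}$. So $2^J\le(2J+1)^{n+1}$, and $J=O(n\log n)$. ■

### B. Counting the Stable Vertices

*Lemma 4:* Let $\Phi$ be a sum of at most $R+1$ penalties, and let $U=n(R+1)$. The number of vertices stable for $\Phi$ is at most

$$M=U+1+nS^2(8U+1)^2. \tag{6}$$

*Proof:* At 0/1 points $\Phi$ takes values in $\{0,\dots,U\}$.

**Case a): 0/1 vertices.** Suppose $x\ne x'$ are stable 0/1 vertices with $\Phi(x)=\Phi(x')$. By (3) and (4), $1\le g_x(x')\le\theta(cx'-cx)$, so $cx'>cx$. By symmetry $cx>cx'$, a contradiction. Hence there are at most $U+1$ stable 0/1 vertices.

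**Case b): fractional vertices.** Let $x$ lie on the edge $uv$. Choose integer powers $p,q$ of two with

$$p\le-\delta(u)<2p,\qquad q\le\delta(v)<2q.$$

Let $\varphi_x:\mathbb{R}\to\mathbb{R}$ be the affine function with $\varphi_x(\delta(u))=\Phi(u)$ and $\varphi_x(\delta(v))=\Phi(v)$. Its values at $-p$ and $q$ lie in $[0,U]$. Define the *type* of $x$ as

$$\big(p,\ q,\ \dim C(x),\ \lfloor8\varphi_x(-p)\rfloor,\ \lfloor8\varphi_x(q)\rfloor\big).$$

There are at most $nS^2(8U+1)^2$ types. We show that stable vertices $x,x'$ of the same type coincide.

Let $x'$ lie on the edge $u'v'$. The difference $\varphi_x-\varphi_{x'}$ has absolute value at most $1/8$ at $-p$ and at $q$. Its slope is therefore at most $1/(4(p+q))$ in absolute value, and

$$|\varphi_x-\varphi_{x'}|\le 3/8\quad\text{on }[-2p,2q]. \tag{7}$$

Let $\theta$ and $\theta'$ be the coefficients of $c$ in $r_x$ and $r_{x'}$. We may assume that $\rho=\theta/\theta'\le1$. The cost cancels in

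$$D=r_x-\rho\,r_{x'}=(1-\rho)\Phi+\lambda\delta+\kappa,$$

where $\lambda$ and $\kappa$ are constants. Put $f(t)=(1-\rho)\varphi_x(t)+\lambda t+\kappa$.

For $y\in\{u,v\}$, (3) gives $f(\delta(y))=D(y)=-\rho\,r_{x'}(y)\le0$. Hence $f(-p)\le0$ and $f(q)\le0$.

For $y\in\{u',v'\}$, (3) gives $D(y)=r_x(y)\ge g_x(y)$. With (7) this yields

$$f(\delta(y))\ge g_x(y)-3/8\ge-3/8. \tag{8}$$

Since $\delta(u')<0<q\le\delta(v')<2q$, we can write $q=\omega\delta(v')+(1-\omega)\delta(u')$ with $1/2\le\omega\le1$. Then

$$0\ge f(q)\ge\omega f(\delta(v'))-\tfrac38(1-\omega),$$

so $f(\delta(v'))\le3/8$. By (8), $g_x(v')\le3/4$. As $g_x(v')$ is an integer, it is zero. The same argument at $-p$ gives $g_x(u')=0$.

Thus $C(x')\subseteq C(x)$. These faces have the same dimension, so they are equal, and $x=x'$ by Fact 1. ■

*Theorem 2:* Let $Q$ be a 0/1 polytope in $\mathbb{R}^n$ cut by one arbitrary inequality or equation. Its monotone diameter is $O(n^8\log^5n)$. Moreover, Algorithm 1 with the penalties (5), repeated until it succeeds, reaches an optimal vertex in $O(n^8\log^5n)$ expected pivots. Its parameters depend only on $n$.

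*Proof:* Each pivot of the initialization strictly shrinks $C(x)$, by Fact 1. So there are at most $n$ of them.

A sum of $R+1$ penalties is determined by how often each of the $2n$ terms $y_i$ and $1-y_i$ occurs in it. There are thus at most $(R+2)^{2n}$ sums, and condition a) of Theorem 1 holds for some $R=O(n\log n)$. Lemma 4 gives condition b) with $M=O(n^7\log^4n)$.

Each run, started where the previous one ended, makes at most $n+2MR$ pivots and succeeds with probability at least $1/2$. Both claims follow. ■

## VI. Several Side Constraints on a Polytope with Bounded Slacks

Now let $k$ be arbitrary, and let $P$ have dimension at most $n$ and slack bound $K$, where $n,K\ge1$. The penalties in this section depend on an optimal vertex $x^*$ of $Q$. By Lemma 1 and Carathéodory's theorem,

$$x^*=\sum_{i=0}^{h}\alpha_iv_i,\qquad\alpha_0\ge\dots\ge\alpha_h>0,\qquad h\le k, \tag{9}$$

a convex combination of vertices $v_i$ of $P$. The weights may differ by arbitrarily large factors, but there are at most $k+1$ of them.

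### A. Stages and Penalties

We work in stages. At the start of a stage, let $P_0$ be the smallest face of $P$ containing $x^*$ and the current vertex. We run Algorithm 1 with $P_0$ in place of $P$, and with the face $Q\cap P_0$ of $Q$ in place of $Q$. A vertex is terminal if it is optimal, or if some proper face of $P_0$ contains both it and $x^*$.

For a non-terminal vertex $x$, let $F_\ell(x)$ be the smallest face of $P_0$ containing $x,v_0,\dots,v_{\ell-1}$. Then

$$F(x)=F_0(x)\subseteq F_1(x)\subseteq\dots\subseteq F_{h+1}(x)=P_0. \tag{10}$$

Each nonempty face $H$ of $P_0$ is an intersection of at most $n$ facets of $P_0$. Fix such facets and let $a_H$ be the sum of their slacks, with $a_{P_0}=0$. The function $a_H$ vanishes on $H$ and takes values in $\{1,\dots,nK\}$ at the other vertices of $P_0$. Define

$$g_x=\sum_{\ell=0}^{h}\frac{a_{F_\ell(x)}}{\alpha_\ell}. \tag{11}$$

The zero set of $g_x$ in $P_0$ is $F(x)$.

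*Fact 3:* $g_x(x^*)\le(k+1)^2nK$.

*Proof:* The function $a_{F_\ell(x)}$ vanishes at $v_0,\dots,v_{\ell-1}$. So its value at $x^*$ is at most $nK\sum_{i\ge\ell}\alpha_i\le(k+1)nK\alpha_\ell$. Divide by $\alpha_\ell$ and sum over $\ell$. ■

### B. Counting the Stable Vertices

Fix a sum $\Phi$ of at most $R+1$ penalties, and put $U=(R+1)(k+1)^2nK$. If $x$ is stable for $\Phi$, then $\Phi(x)\ge0$ and $cx^*\le cx$. So (4) and Fact 3 give

$$r_x(x^*)\le U. \tag{12}$$

*Lemma 5:* If $x$ is stable for $\Phi$ and $0\le\ell\le h$, then $0\le\alpha_\ell r_x\le KU$ on $F_{\ell+1}(x)$.

*Proof:* Let $G=F_{\ell+1}(x)$. The function $r_x$ is nonnegative on $G$ and vanishes at $x$. By Farkas' lemma, $r_x=\sum_j\beta_js_j$ on $G$, where $\beta_j\ge0$ and the $s_j$ are slacks of facets of $G$ that contain $x$.

By the minimality of $G$, none of these facets contains all of $v_0,\dots,v_\ell$. Hence $\sum_{i\le\ell}s_j(v_i)\ge1$ for each $j$, and

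$$\alpha_\ell\sum_j\beta_j\le\alpha_\ell\sum_{i\le\ell}r_x(v_i)\le\sum_{i\le h}\alpha_ir_x(v_i)=r_x(x^*)\le U.$$

Since $s_j\le K$ on $G$, the lemma follows. ■

*Lemma 6:* The number of vertices stable for $\Phi$ is at most

$$M=2^k(2KU+1)^{(k+1)(k+2)}. \tag{13}$$

*Proof:* Fix $\ell\le h$ and a face $G$, and consider the stable vertices with $F_{\ell+1}(x)=G$. We bound the number of distinct faces $F_\ell(x)$ among them. Choose one vertex $x$ for each such face, and consider the restriction of $\alpha_\ell r_x$ to $G$. Measure distances between these restrictions in the maximum norm on $G$.

By (2), they lie in an affine space of dimension at most $k+2$. By Lemma 5, any two are at distance at most $KU$.

Any two are also at distance at least 1. Indeed, let $F_\ell(x)\ne F_\ell(x')$. Both faces contain $v_0,\dots,v_{\ell-1}$. So, exchanging $x$ and $x'$ if necessary, we have $x'\notin F_\ell(x)$. Then some vertex $v$ of $F(x')\subseteq G$ lies outside $F_\ell(x)$. By (3) and (11), $\alpha_\ell r_x(v)\ge1$, whereas $r_{x'}(v)=0$.

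The open balls of radius $1/2$ around these points are disjoint and lie in a ball of radius $KU+1/2$. Comparing volumes in the affine space shows that there are at most $(2KU+1)^{k+2}$ points.

Now descend the chain (10), starting from $F_{h+1}(x)=P_0$. There are at most $k+1$ steps, so there are at most $(2KU+1)^{(k+1)(k+2)}$ possibilities for $F(x)$. Lemma 1 completes the count. ■

*Theorem 3:* Let $P$ have dimension at most $n$ and slack bound $K$, and let $Q$ be $P$ cut by $k$ arbitrary inequalities or equations. The monotone diameter of $Q$ is at most $(2nkK)^{O(k^2)}$.

*Proof:* Consider one stage. During the initialization, $F(x)$ can only stay the same or shrink. By Lemma 1, this takes at most $(k+1)2^k$ pivots.

A sum of $R+1$ penalties has the form $\sum_\ell A_\ell/\alpha_\ell$. Each $A_\ell$ is affine, with values in $\{0,\dots,(R+1)nK\}$ at the vertices of $P_0$. It is determined on $P_0$ by its values at a fixed maximal affinely independent set of vertices. So the number of sums is at most

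$$\big((R+1)nK+1\big)^{(n+1)(k+1)}.$$

Condition a) of Theorem 1 therefore holds for some $R=O(nk\log(2nkK))$. Lemma 6 gives condition b) with $M=(2nkK)^{O(k^2)}$.

By Theorem 1, some monotone path of at most $(k+1)2^k+2MR$ pivots reaches a terminal vertex. If that vertex is not optimal, the next stage has a smaller value of $\dim P_0$. At most $n$ stages are needed. ■

*Corollary 1:* For every fixed $k$, the relaxations (1) of the following problems with $k$ side constraints have monotone diameter polynomial in the size of the ground set, independently of all costs, coefficients and budgets:

1) shortest paths and link-disjoint paths, formulated with $0\le x\le1$;
2) arborescences;
3) matchings in general graphs;
4) matroid intersection.

*Proof:* Combine Theorem 3 with the slack bounds of Section II. ■

## VII. Exponential Examples with Two and Three Side Constraints

We now show that Theorem 2 fails for two constraints, so that the slack hypothesis in Theorem 3 cannot be dropped. The examples are of the same kind as Black's lattice polytopes [2], which prompted them. The new point is that a few side constraints can produce such behavior from a 0/1 polytope. The binary encoding of a parabola is known from [10].

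### A. The Construction

Let $m\ge2$ and $N=2^m$. Split $18m$ coordinates into $3m$ groups of six. Block 1 consists of $m$ groups and block 2 of the other $2m$. Within each block the groups are numbered from 0. For $j=1,2$, let $\pi_j(y)=\sum_i2^iz_i$, where $z_i$ is the sum of $y$ over group $i$ of block $j$. Write $\pi=(\pi_1,\pi_2)$.

For $0\le t<N$, define a 0/1 vector $v_t$. Fill group $i$ of block 1 with bit $i$ of $t$, and group $i$ of block 2 with bit $i$ of $t^2$. Then $\pi(v_t)=(6t,6t^2)$. Let

$$B=\{b\in\{\pm\tfrac12\}^{18m}:\pi(b)=(0,1)\},\qquad w_t=v_{t-1}-2v_t+v_{t+1}.$$

*Lemma 7:* $w_t/12\in\operatorname{conv}B$ for $0<t<N-1$.

*Proof:* The vector $y=w_t/12$ is constant on each group, its group sums lie in $[-1,1]$, and $\pi(y)=(0,1)$.

Consider a block with $r$ groups and group sums $z_i$. Put $\mu_i=\sum_{j\ge i}2^{j-i}z_j$. Then $\mu_0\in\{0,1\}$, $\mu_r=0$, and $z_i=\mu_i-2\mu_{i+1}$. Since $\mu_{i+1}=(\mu_i-z_i)/2$, induction gives $|\mu_i|\le1$.

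Replace each of $\mu_1,\dots,\mu_{r-1}$ by a random sign $\tilde\mu_i$ with the same mean, and keep $\tilde\mu_0=\mu_0$ and $\tilde\mu_r=0$. The numbers $\tilde z_i=\tilde\mu_i-2\tilde\mu_{i+1}$ are integers in $[-3,3]$ with mean $z_i$. They satisfy $\sum_i2^i\tilde z_i=\mu_0$. Fill group $i$ with a uniformly random choice of six entries $\pm\frac12$ having sum $\tilde z_i$.

Doing this in both blocks gives a random element of $B$ with mean $y$. ■

For $s<t$, summing second differences gives

$$v_t-v_s=(t-s)(v_{s+1}-v_s)+\sum_{s<j<t}(t-j)w_j, \tag{14}$$

$$v_s-v_t=(t-s)(v_{t-1}-v_t)+\sum_{s<j<t}(j-s)w_j. \tag{15}$$

### B. Two Side Constraints

*Theorem 4:* There is a 0/1 polytope in $\mathbb{R}^{18m+2}$ whose intersection with two side constraints has monotone diameter at least $2^m-1$. The constraints have 0/1 coefficients, and may be taken to be both equations or both inequalities.

*Proof:* Let $Y=\operatorname{conv}\{v_0,\dots,v_{N-1}\}+\operatorname{conv}(B\cup\{0\})$, with cost $\pi_2$. The point $v_t$ is the unique minimizer of $\pi_2-2t\pi_1$ over $Y$. So it is a vertex, and $v_0$ is the unique optimum.

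The cone of feasible directions at $v_t$ is generated by $B$ and the vectors $v_s-v_t$. By (14), (15) and Lemma 7, it is already generated by $B$ and those of $v_{t\pm1}-v_t$ that are defined. Of these generators only $v_{t-1}-v_t$ lowers the cost. Since $v_{t-1}$ is a vertex, the only pivot from $v_t$ leads to $v_{t-1}$. Thus the only monotone path from $v_{N-1}$ to the optimum has $N-1$ pivots.

It remains to realize $Y$. Use coordinates $(y,\xi,\zeta)$, and let $y_1$ be the first coordinate of $y$. Let $P$ be the convex hull of the following 0/1 points:

1) $(y,1-y_1,1)$ for $y\in\{v_0,\dots,v_{N-1}\}$;
2) $(y,1-y_1,0)$ for $y\in B+\frac12\mathbf{1}$;
3) $(\mathbf{0},0,0)$ and $(\mathbf{1},1,0)$.

Impose $y_1+\xi=1$ and $\zeta=\frac12$. In a convex combination, the first equation says that the two points in 3) have equal weights. They then act as one point with $y=\frac12\mathbf{1}$. The second equation says that the points in 1) have total weight $\frac12$. So projection onto $y$ is an affine bijection from $Q$ to $\frac12Y+\frac14\mathbf{1}$.

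If we impose $y_1+\xi\le1$ and $\zeta\le\frac12$ instead, the region just described is a face. Use the cost $\pi_2(y)-\Lambda(y_1+\xi+\zeta)$ with $\Lambda$ large. Every edge leaving the face then raises the cost, so the same path is forced. ■

### C. Three Side Constraints

*Theorem 5:* There is a 0/1 polytope in $\mathbb{R}^{18m+3}$ whose intersection with three hyperplanes has undirected diameter at least $2^m-1$.

*Proof:* Append two coordinates, let $\sigma$ denote their sum, and let $\pi$ ignore them. Put

$$\hat v_t=(v_t-\tfrac12\mathbf{1},\tfrac12,\tfrac12),\qquad\hat B=B\times\{(\tfrac12,-\tfrac12),(-\tfrac12,\tfrac12)\}.$$

Let $X$ consist of all $\hat v_t$ and all of $\hat B$. Choose $\Lambda$ so that $\beta_t=\Lambda-\pi_2(\hat v_t)>0$ for all $t$, and let

$$Z=\operatorname{cone}(X)\cap\{\sigma=1,\ \pi_2=\Lambda\}.$$

A conic combination of $X$ lies in $Z$ exactly when its weights $\gamma_t$ on the $\hat v_t$ sum to 1 and its total weight on $\hat B$ is $\sum\gamma_t\beta_t$. Hence

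$$Z=\operatorname{conv}\{\hat v_t+\beta_tb:\ 0\le t<N,\ b\in\hat B\}.$$

The total weight in these combinations is bounded. So, for small $\epsilon>0$, the polytope $\epsilon Z$ is $\operatorname{conv}(X\cup\{0\})$ cut by two hyperplanes. All entries of the vectors in $X$ are $\pm\frac12$. As with points 2) and 3) in the proof of Theorem 4, $\operatorname{conv}(X\cup\{0\})$ is therefore affinely equivalent to a 0/1 polytope in $\mathbb{R}^{18m+3}$ cut by one hyperplane. It remains to bound the diameter of $Z$.

The value of $\pi_1$ at a vertex determines its index $t$. The indices $0$ and $N-1$ occur, since they give the extreme values of $\pi_1$.

Suppose an edge joins vertices with indices $s$ and $t\ge s+2$. Let $z$ be the point a fraction $1/(t-s)$ of the way along it. By (14), $z$ is $\hat v_{s+1}$ plus a conic combination of $\hat B$ and the vectors $(w_j,0,0)$, with positive weight on $(w_{s+1},0,0)$. By Lemma 7, $z$ then has a conic representation with positive weights on both $(b,\frac12,-\frac12)$ and $(b,-\frac12,\frac12)$, for some $b\in B$.

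Shifting weight between these two vectors shows that $z\pm\eta(\mathbf{0},1,-1)\in Z$ for small $\eta>0$. So the edge is parallel to $(\mathbf{0},1,-1)$. This is impossible, because $\pi_1$ differs at its ends. Thus each edge changes the index by at most one, and the diameter is at least $N-1$. ■

By Kalai's bound [7], these examples have superpolynomially many facets. They do not contradict the polynomial Hirsch conjecture.

## VIII. Summary

We studied how side constraints affect the length of primal simplex paths on 0/1 polytopes. With one constraint, the shadow rule with random penalties makes a strongly polynomial expected number of non-degenerate pivots on every 0/1 polytope. With two constraints no pivot rule has this property. If the facet slacks are polynomially bounded integers, strongly polynomial monotone paths exist for every fixed number of constraints. This includes the multi-constrained and disjoint path relaxations proposed for study in [19].

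Several questions remain. The exponents are large, and we make no claim about practical speed. The penalties in Section VI use an optimal vertex, so Theorem 3 bounds path lengths but does not give a new way to solve the linear program. We do not know whether this dependence can be removed, or whether the exponent in Theorem 3 can be made independent of $k$. The undirected diameter of a general 0/1 polytope with exactly two side constraints is also left open.
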